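# An Interpolation Approach to the Extreme-Value Limit for Large U-Statistic Based Correlation Matrices

Claude

*Autonomous unpublished manuscript*

Zhou, Han, Zhang and Liu proved that the largest Jackknife-studentized difference between two U-statistic based matrices has a type I extreme value limit under the null hypothesis. This paper gives a short, self-contained proof of their theorem. We compute the limiting Laplace transform of a sum of exponentials by Gaussian interpolation, and we recover the maximum from a pointwise inequality. A single martingale moment bound controls both the Jackknife and the nonlinear part of the U-statistics. The proof needs no moderate deviation theorem, Bonferroni expansion, decoupling or anti-concentration inequality. It also works under weaker assumptions: for $q\times q$ matrices it allows $\log q=o(n^{1/3})$, where $n$ is the smaller sample size, and the two sample sizes need not be comparable.

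## 1. Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_{n_1}$ and $\boldsymbol Y_1,\dots,\boldsymbol Y_{n_2}$ be two independent i.i.d. samples in $\mathbb R^d$, and put $n:=\min\{n_1,n_2\}$. The two populations have symmetric $q\times q$ parameter matrices $\mathbf U_1$ and $\mathbf U_2$, whose entries are estimated by U-statistics with bounded kernels. Kendall's tau and Spearman's rho matrices are the standard examples. For the problem

$$\mathbf H_0:\mathbf U_1=\mathbf U_2\quad\text{versus}\quad \mathbf H_1:\mathbf U_1\ne\mathbf U_2,$$

Zhou et al. (2019) use the maximum $M_n$ of the squared studentized entrywise differences. Their main result, Theorem 2.2 of that paper, gives the limiting null distribution of $M_n$ when $\log q=O(n^{1/3-\epsilon})$.

Their proof follows the scheme of Cai et al. (2013). It controls the Jackknife by a term-by-term expansion, and the Hoeffding remainder by an inequality of Arcones and Giné (1993). Exceptional entries are removed with the self-normalized moderate deviation theorem of Jing et al. (2003). The remaining maximum is treated by Bonferroni inequalities of all orders, the Gaussian approximation of Zaitsev (1987), and multivariate normal tail asymptotics.

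High-dimensional central limit theorems offer a second route. The theorem of Chen (2018) for U-statistics requires $\log^7(qn)=o(n)$, which does not cover the stated range. For sums of bounded vectors, the exponent $1/3$ is reached under covariance conditions by Chernozhukov et al. (2023), Fang et al. (2023) and Aronow and Lopatto (2026). Chernozhukov et al. (2026) and He and Cheng (2026) reach it for every correlation matrix. One can combine these last results with a normal comparison inequality and with bounds for the Jackknife and the remainder. The difficulty then lies in the central limit theorem, whose proof needs delicate estimates near the boundary of a rectangle.

This paper proves the theorem directly, with three simplifications. First, one moment inequality disposes of the Jackknife and the remainder, for kernels of any fixed order. Secondly, one smooth comparison handles non-Gaussianity, weak dependence and the exceptional entries. Thirdly, the smoothing is removed by comparing two sums of exponentials with different exponents. This last step is what allows a plain third-order Taylor expansion to reach $\log q=o(n^{1/3})$.

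### 1.1. More Related Works

The individual tools are known. Lemma A.2 is an instance of Slepian–Stein interpolation; see Röllin (2013) and Chernozhukov et al. (2013, 2015). Its dimension-free derivative bounds are of the kind used for the soft maximum by Chatterjee (2005). Our test function has the form $e^{-W}$, with $W$ a sum of exponentials, and Chernozhukov et al. (2026) use the closely related $(1+W)^{-1}$. The martingale inequality behind Lemma A.1 appears in Rio (2009), and the consequence we use is a simple relative of the moment inequalities of Boucheron et al. (2005).

For independent variables, stable limits of sums of exponentials are familiar from the random energy model (Bovier et al., 2002; Ben Arous et al., 2005). Reading the law of an extreme from the Laplace transform of such a sum is a standard idea in statistical physics (Derrida and Spohn, 1988; Fyodorov and Bouchaud, 2008). The contribution here is to combine this idea with interpolation, through inequality (A.8).

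Wu et al. (2026) prove moderate deviation theorems for maxima of studentized U-statistics. They allow unbounded kernels and obtain relative errors, under different conditions on the dependence and the dimension.

### 1.2. Notation

We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. For a real random variable $A$ and finite $\nu$, put $\|A\|_\nu=(\mathbb E|A|^\nu)^{1/\nu}$. For a smooth function $F$, $D^jF$ is the array of its partial derivatives of order $j$, and $|D^jF|_1$ is the sum of their absolute values. The standard normal density is $\varphi$, and $\Gamma$ is the gamma function.

Limits are taken as $n,q\to\infty$. The distributions, the kernels and $d$ may change along the sequence. Constants $C$ do not depend on $n_1,n_2,q,d$ and may change from line to line.

### 1.3. Paper Organization

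Section 2 defines the statistic, states the theorem and outlines its proof. Section 3 explains where the saving comes from. Appendix A gives the full proof using two lemmas, which are proved in Appendix B. None of the results cited above is assumed.

## 2. A Limit Theorem for Testing U-Statistic Based Matrices

Fix an integer $m\ge1$ and a constant $B$. For $1\le i,j\le q$, let $\Phi_{ij}=\Phi_{ji}:(\mathbb R^d)^m\to[-B,B]$ be measurable and symmetric in its $m$ arguments. For the first sample, define

$$\widehat u_{1,ij}:=\binom{n_1}{m}^{-1}\sum_{\ell_1<\dots<\ell_m}\Phi_{ij}(\boldsymbol X_{\ell_1},\dots,\boldsymbol X_{\ell_m}),\qquad u_{1,ij}:=\mathbb E\,\widehat u_{1,ij},$$

$$g_{1,ij}(\mathbf x):=\mathbb E\,\Phi_{ij}(\mathbf x,\boldsymbol X_2,\dots,\boldsymbol X_m),\qquad \zeta_{1,ij}:=\operatorname{Var}g_{1,ij}(\boldsymbol X_1).$$

The subscript $2$ denotes the same quantities for the second sample, and $\mathbf U_a:=(u_{a,ij})$. When its argument is omitted, $g_{a,ij}$ is evaluated at the first observation of sample $a$.

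### 2.1. The Test Statistic

Let $Q_{a\ell,ij}$ be the average of $\Phi_{ij}$ over the $\binom{n_a-1}{m-1}$ subsets of size $m$ of sample $a$ that contain observation $\ell$. The Jackknife variance estimator and the test statistic are

$$\widehat\sigma^2_{a,ij}:=\frac{m^2(n_a-1)}{n_a(n_a-m)^2}\sum_{\ell=1}^{n_a}(Q_{a\ell,ij}-\widehat u_{a,ij})^2,\qquad M_n:=\max_{1\le i,j\le q}\frac{(\widehat u_{1,ij}-\widehat u_{2,ij})^2}{\widehat\sigma^2_{1,ij}+\widehat\sigma^2_{2,ij}}.$$

A ratio with zero denominator may be given any value. The proof shows that all denominators are positive with probability tending to one.

### 2.2. Theoretical Properties

For a constant $\alpha_0>0$, let

$$S_0:=\Big\{(i,j):\max_{a=1,2}|u_{a,ij}|\ge(\log q)^{-1-\alpha_0}\Big\}.$$

The assumptions of Zhou et al. (2019) are as follows.

> **(A1)** There is a set $J\subset\{1,\dots,q\}$ with $|J|=o(q)$ such that $\max_{j\notin J}|\{i:(i,j)\in S_0\}|=o(q^\gamma)$ for every $\gamma>0$.
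>
> **(A2)** $n_1\asymp n_2$, and $\log q=O(n^{1/3-\epsilon})$ for some $\epsilon\in(0,1/3)$. All $\zeta_{a,ij}$ are at least a constant $r>0$.
>
> **(A3)** $\mathbb E[g_{a,ij}\,g_{a,i'j'}]=O((\log q)^{-1-\alpha_0})$, uniformly over $a=1,2$ and over $(i,j),(i',j')\notin S_0$ with $\{i,j\}\ne\{i',j'\}$.

The original wording of (A3) asks for the bound whenever $(i,j)\ne(i',j')$. Transposed pairs have to be exempted, because $\mathbb E[g_{a,ij}\,g_{a,ji}]\ge r$. Exempting them only weakens the hypothesis.

By symmetry, $M_n$ is a maximum over $K:=\{(i,j):1\le i\le j\le q\}$, which has $N:=q(q+1)/2$ elements. We denote these elements by single letters $k,k'$. The proof uses only the following two conditions.

> **(B1)** $\log q=o(n^{1/3})$, and all $\zeta_{a,k}$ are at least a constant $r>0$.
>
> **(B2)** There is a set $G\subset K$ with $|G|/N\to1$ such that
> $$\rho:=\max_{a=1,2}\ \max_{k\ne k'\in G}|\operatorname{Cov}(g_{a,k},g_{a,k'})|=o(1/\log q).$$

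These follow from (A1)–(A3). Clearly (A2) implies (B1). Assumption (A1) with $\gamma=1$ gives $|S_0|\le q|J|+q\cdot o(q)=o(q^2)$, so we may take $G=K\setminus S_0$. For distinct $k,k'\in G$, (A3) and the definition of $S_0$ give

$$\operatorname{Cov}(g_{a,k},g_{a,k'})=\mathbb E[g_{a,k}\,g_{a,k'}]-u_{a,k}u_{a,k'}=O((\log q)^{-1-\alpha_0}).$$

The next theorem therefore contains Theorem 2.2 of Zhou et al. (2019).

**Theorem 2.1.** *Suppose that $\mathbf H_0$ holds. Under (A1)–(A3), or more generally under (B1)–(B2), for every $x\in\mathbb R$,*

$$\mathbb P\big(M_n-4\log q+\log\log q\le x\big)\to\exp\Big(-\frac{e^{-x/2}}{\sqrt{8\pi}}\Big).\tag{2.1}$$

*The convergence is uniform over all distributions that satisfy the assumptions with the same constants and the same $o(\cdot)$ sequences.*

***Proof.*** We outline the three steps here and carry them out in Appendix A.

**Step (i) (Sketch).** Let $T\in\mathbb R^K$ be the standardized linear part of $(\widehat u_{1,k}-\widehat u_{2,k})_{k\in K}$. Moment bounds of order $\log q$ allow us to replace $M_n$ by $\|T\|_\infty^2$.

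**Step (ii) (Sketch).** Put $t^2=4\log q-\log\log q+x$ and $\lambda=e^{-x/2}/\sqrt{8\pi}$. For fixed $p\ge2$, consider

$$W_p=\sum_{k\in K}\big(e^{pt(T_k-t)}+e^{pt(-T_k-t)}\big).$$

Interpolation to Gaussian variables and a one-dimensional integral show that $\mathbb Ee^{-sW_p}\to\exp\{-\lambda\Gamma(1-1/p)s^{1/p}\}$ for each $s>0$.

**Step (iii) (Sketch).** If $\|T\|_\infty>t$, then $W_p>1$. Otherwise $W_p\le W_2$. These two facts bound $\mathbb P(\|T\|_\infty\le t)$ from both sides in terms of the Laplace transforms of Step (ii). The limits of both bounds tend to $e^{-\lambda}$ as $p\to\infty$. □

## 3. Summary and Discussion

The usual way to remove exponential smoothing is the deterministic bound

$$0\le\beta^{-1}\log\sum_{k}e^{\beta z_k}-\max_kz_k\le\beta^{-1}\log N.$$

The maximum fluctuates on the scale $(\log q)^{-1/2}$, so this bound is useful only when $\beta\gg(\log q)^{3/2}$. The interpolation error in Lemma A.2 is of order $\beta^2\rho+\beta^3/\sqrt n$. For such $\beta$, it need not vanish under (A1)–(A3).

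The deterministic bound allows for all $N$ coordinates being close to the maximum. Step (iii) rules this out using $W_2$, whose limit law is already known from Step (ii). We can therefore take $\beta=pt\asymp(\log q)^{1/2}$. The two error terms become $\rho\log q$ and $(\log q)^{3/2}/\sqrt n$, which are exactly the quantities that (B2) and (B1) require to vanish.

Like the original theorem, Theorem 2.1 gives no rate of convergence. The argument uses the weak correlation of most coordinates, so it does not reprove the general central limit theorems discussed in Section 1.

## Appendix A. The Proof of the Main Theorem

We prove (2.1) along an arbitrary sequence of models satisfying $\mathbf H_0$, (B1) and (B2). This also gives uniformity, since a failure of uniformity would produce such a sequence along which (2.1) fails. Write $L:=\log q$.

**Step (i).** We reduce the problem to a sum of independent vectors. Define

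$$H_{a,k}:=\frac m{n_a}\sum_{\ell=1}^{n_a}\big(g_{a,k}(\boldsymbol X^{(a)}_\ell)-u_{a,k}\big),\qquad R_{a,k}:=\widehat u_{a,k}-u_{a,k}-H_{a,k},$$

where $\boldsymbol X^{(1)}_\ell=\boldsymbol X_\ell$ and $\boldsymbol X^{(2)}_\ell=\boldsymbol Y_\ell$.

**Lemma A.1.** *For $n_a\ge2m$ and every even integer $\nu\ge2$,*

$$\|R_{a,k}\|_\nu\le\frac{C\nu}{n_a},\qquad\|n_a\widehat\sigma^2_{a,k}-m^2\zeta_{a,k}\|_\nu\le C\sqrt{\frac\nu{n_a}},$$

*where $C$ depends only on $m$ and $B$.*

The proof is in Appendix B.1. Put

$$v_k:=m^2\Big(\frac{\zeta_{1,k}}{n_1}+\frac{\zeta_{2,k}}{n_2}\Big),\qquad T_k:=\frac{H_{1,k}-H_{2,k}}{\sqrt{v_k}}.$$

Each $T_k$ has mean zero and variance one, and $v_k\ge m^2r(n_1^{-1}+n_2^{-1})\ge r/n$.

Any $N$ random variables satisfy $\|\max_k|A_k|\|_\nu\le N^{1/\nu}\max_k\|A_k\|_\nu$. Take $\nu=2\lceil L\rceil$, so that $N^{1/\nu}\le e$. Under $\mathbf H_0$, Lemma A.1 then gives

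$$\max_k\Big|\frac{\widehat u_{1,k}-\widehat u_{2,k}}{\sqrt{v_k}}-T_k\Big|=O_{\mathbb P}\Big(\frac L{\sqrt n}\Big),\qquad\max_k\Big|\frac{\widehat\sigma_{1,k}^2+\widehat\sigma_{2,k}^2}{v_k}-1\Big|=O_{\mathbb P}\Big(\sqrt{\frac Ln}\Big).\tag{A.1}$$

It now suffices to prove that, for each $x$,

$$\mathbb P(\|T\|_\infty\le t)\to e^{-\lambda},\qquad\text{where}\quad t:=\sqrt{4L-\log L+x},\quad\lambda:=\frac{e^{-x/2}}{\sqrt{8\pi}}.\tag{A.2}$$

Indeed, (A.2) implies $\|T\|_\infty=O_{\mathbb P}(\sqrt L)$. Then (A.1) gives $M_n=\|T\|_\infty^2+O_{\mathbb P}(L^{3/2}/\sqrt n)$. The error is $o_{\mathbb P}(1)$ by (B1), and Slutsky's lemma yields (2.1).

We record three facts for the next step. The vector $T$ is a sum of $n_1+n_2$ independent centered vectors $\xi_\ell$, one for each observation. Those from sample $a$ satisfy $\|\xi_\ell\|_\infty\le b_\ell:=C\sqrt n/n_a$, so $\sum_\ell b_\ell^3\le C/\sqrt n$. Also $|\operatorname{Cov}(T_k,T_{k'})|\le\rho/r$ for distinct $k,k'\in G$. Hence, by (B1) and (B2),

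$$t^3\sum_\ell b_\ell^3\to0,\qquad t^2\max_{k\ne k'\in G}|\operatorname{Cov}(T_k,T_{k'})|\to0.\tag{A.3}$$

Finally, the definition of $t$ gives

$$\frac{2N\varphi(t)}t=\frac{q(q+1)}{q^2}\cdot\frac{\sqrt L}{t}\cdot\frac{e^{-x/2}}{\sqrt{2\pi}}\to\lambda.\tag{A.4}$$

**Step (ii).** Fix $p\ge2$ and $s>0$, and define

$$w(y):=e^{pt(y-t)}+e^{pt(-y-t)}=2e^{-pt^2}\cosh(pty),\qquad W_p:=\sum_{k\in K}w(T_k).$$

We show that

$$\mathbb Ee^{-sW_p}\to\exp\big\{-\lambda\,\Gamma(1-1/p)\,s^{1/p}\big\}.\tag{A.5}$$

Start with a single standard normal variable $\eta$, and let $\kappa:=\mathbb E[1-e^{-sw(\eta)}]$. Since $w$ is even, the substitution $y=t+z/t$ on $y\ge0$ gives

$$N\kappa=\frac{2N\varphi(t)}t\int_{-t^2}^\infty\big(1-e^{-sw(t+z/t)}\big)\,e^{-z-z^2/(2t^2)}\,dz.$$

On the range of integration, $w(t+z/t)=e^{pz}+e^{-pz-2pt^2}$ is at most $2e^{pz}$, and it tends to $e^{pz}$ for each fixed $z$. The integrand is thus bounded by $\min\{1,2se^{pz}\}e^{-z}$, which is integrable on $\mathbb R$. By dominated convergence and (A.4),

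$$N\kappa\to\lambda\int_{\mathbb R}\big(1-e^{-se^{pz}}\big)e^{-z}\,dz=\lambda\,\Gamma(1-1/p)\,s^{1/p}.\tag{A.6}$$

For the equality, integrate by parts and take $se^{pz}$ as the new variable.

The following lemma, proved in Appendix B.2, transfers this calculation to $T$.

**Lemma A.2.** *Let $S=\sum_\ell\xi_\ell$ be a finite sum of independent centered random vectors with $\|\xi_\ell\|_\infty\le b_\ell$. Let $Z$ be a centered Gaussian vector of the same dimension. For $c,\beta>0$, put $F(\mathbf z)=\exp\{-c\sum_k\cosh(\beta z_k)\}$. Then*

$$|\mathbb EF(S)-\mathbb EF(Z)|\le C\Big(\beta^2\|\operatorname{Cov}S-\operatorname{Cov}Z\|_\infty+\beta^3\sum_\ell b_\ell^3\Big),\tag{A.7}$$

*where $C$ is an absolute constant. In particular, $C$ depends neither on $c$ nor on the dimension.*

Write $W_p=W'+W''$, where $W'$ is the sum over $G$ and $W''$ is the sum over $K\setminus G$. We apply the lemma to each part, with $\beta=pt$ and $c=2se^{-pt^2}$.

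Compare $(T_k)_{k\in G}$ with a vector of independent standard normal variables. By (A.3), the right side of (A.7) tends to zero, so

$$\mathbb Ee^{-sW'}=(1-\kappa)^{|G|}+o(1).$$

By (A.6) and $|G|/N\to1$, this converges to the right side of (A.5).

Compare $(T_k)_{k\notin G}$ with a Gaussian vector that has the same covariance matrix, and hence standard normal marginals. Again the right side of (A.7) tends to zero. Since $1-\prod_ka_k\le\sum_k(1-a_k)$ for $a_k\in[0,1]$, we get

$$\mathbb E[1-e^{-sW''}]\le(N-|G|)\kappa+o(1)\to0.$$

As $0\le e^{-sW'}-e^{-sW_p}\le1-e^{-sW''}$, this proves (A.5).

**Step (iii).** The variable $W_p$ is the sum of the $p$-th powers of the $2N$ numbers $e^{t(\pm T_k-t)}$. If $\|T\|_\infty>t$, one of these numbers exceeds $1$, so $W_p>1$. If $\|T\|_\infty\le t$, all of them are at most $1$, so $W_p\le W_2$. In both cases,

$$e^{-pW_p}-e^{-p}\ \le\ \mathbb 1\{\|T\|_\infty\le t\}\ \le\ e^{-W_p/p}+1-e^{-W_2/p}.\tag{A.8}$$

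Take expectations with $p$ fixed, and apply (A.5) to the three Laplace transforms:

$$\liminf\mathbb P(\|T\|_\infty\le t)\ge\exp\{-\lambda\Gamma(1-1/p)\,p^{1/p}\}-e^{-p},$$

$$\limsup\mathbb P(\|T\|_\infty\le t)\le\exp\{-\lambda\Gamma(1-1/p)\,p^{-1/p}\}+1-\exp\{-\lambda\sqrt{\pi/p}\}.$$

The left sides do not depend on $p$. As $p\to\infty$, we have $\Gamma(1-1/p)\to1$ and $p^{\pm1/p}\to1$, so both right sides tend to $e^{-\lambda}$. This proves (A.2), and with it Theorem 2.1. □

## Appendix B. Proofs of the Lemmas in Appendix A

### B.1. Proof of Lemma A.1

***Proof.*** We drop the indices $a,k$, and write $X_1,\dots,X_n$ for the sample in question.

*A moment inequality.* Let $f$ be a bounded function of independent variables $X_1,\dots,X_n$. For each $\ell$, let $f_\ell$ be a bounded function of the variables other than $X_\ell$. We claim that

$$\|f-\mathbb Ef\|_\nu\le2\sqrt{\nu n}\,\max_\ell\|f-f_\ell\|_\nu.\tag{B.1}$$

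First let $A,\Delta$ be bounded random variables with $\mathbb E[\Delta\mid A]=0$. For $\varepsilon>0$, put $h(y)=\varepsilon+\mathbb E(A+y\Delta)^\nu$. Then $h'(0)=0$, and Hölder's inequality gives $h''\le\nu(\nu-1)h^{1-2/\nu}\|\Delta\|_\nu^2$. Since $2/\nu\le1$,

$$(h^{2/\nu})''\le\tfrac2\nu h^{2/\nu-1}h''\le2(\nu-1)\|\Delta\|_\nu^2.$$

Taylor's formula on $[0,1]$, followed by $\varepsilon\to0$, yields

$$\|A+\Delta\|_\nu^2\le\|A\|_\nu^2+(\nu-1)\|\Delta\|_\nu^2.\tag{B.2}$$

Now $f-\mathbb Ef$ is the sum of the martingale differences

$$\Delta_\ell=\mathbb E[f\mid X_1,\dots,X_\ell]-\mathbb E[f\mid X_1,\dots,X_{\ell-1}].$$

By independence, $\Delta_\ell$ is unchanged when $f$ is replaced by $f-f_\ell$. Hence $\|\Delta_\ell\|_\nu\le2\|f-f_\ell\|_\nu$, and applying (B.2) $n$ times proves (B.1).

*First-order bounds.* In a U-statistic of order $j$ based on $n'$ observations, the terms containing a given observation have total weight $j/n'$. Let $f_\ell$ be the sum of the terms that do not contain $X_\ell$. If the kernel is bounded by $B'$, then (B.1) bounds the $L^\nu$ norm of the centered statistic by $2jB'\sqrt{\nu/n'}$. It follows that

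$$\|\widehat u-u\|_\nu+\Big\|\frac1n\sum_{i=1}^n g(X_i)^2-\mathbb Eg^2\Big\|_\nu+\|Q_\ell-g(X_\ell)\|_\nu\le C\sqrt{\nu/n}.\tag{B.3}$$

For the last term, condition on $X_\ell$. Then $Q_\ell$ is a U-statistic of order $m-1$ in the other $n-1$ observations, with mean $g(X_\ell)$ and kernel bounded by $B$. If $m=1$, this term is zero.

*The remainder.* The terms of $\widehat u$ that contain $X_\ell$ add up to $\frac mnQ_\ell$. Therefore $R-\frac mn(Q_\ell-g(X_\ell))$ does not depend on $X_\ell$. Since $\mathbb ER=0$, (B.1) and (B.3) give

$$\|R\|_\nu\le2\sqrt{\nu n}\cdot\frac mn\cdot C\sqrt{\nu/n}\le\frac{C\nu}n.$$

*The Jackknife.* The average of the $Q_\ell$ is $\widehat u$. Thus $\widehat\zeta:=n^{-1}\sum_\ell(Q_\ell-\widehat u)^2$ satisfies

$$\widehat\zeta-\zeta=\frac1n\sum_\ell\big(Q_\ell^2-g(X_\ell)^2\big)+\Big(\frac1n\sum_\ell g(X_\ell)^2-\mathbb Eg^2\Big)-(\widehat u^2-u^2).$$

All of $Q_\ell$, $g$, $\widehat u$ and $u$ lie in $[-B,B]$, where squaring is $2B$-Lipschitz. So (B.3) gives $\|\widehat\zeta-\zeta\|_\nu\le C\sqrt{\nu/n}$. Finally, $n\widehat\sigma^2=m^2\,n(n-1)(n-m)^{-2}\,\widehat\zeta$ differs from $m^2\widehat\zeta$ by at most $C/n$. □

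### B.2. Proof of Lemma A.2

***Proof.*** Write $F=e^{-W}$ with $W(\mathbf z)=c\sum_k\cosh(\beta z_k)$. The mixed partial derivatives of $W$ vanish and $|\sinh|\le\cosh$, so $|D^jW|_1\le\beta^jW$ for all $j\ge1$. By the chain rule,

$$|DF|_1\le\beta We^{-W},\quad|D^2F|_1\le\beta^2(W+W^2)e^{-W},\quad|D^3F|_1\le\beta^3(W+3W^2+W^3)e^{-W}.$$

Since $W\ge0$, we have $|D^jF|_1\le C\beta^j$ everywhere for $j=1,2,3$, with $C$ absolute.

Take $Z$ independent of the $\xi_\ell$, and put $V=S\sin\theta+Z\cos\theta$ for $0\le\theta\le\pi/2$. Then

$$\frac d{d\theta}\mathbb EF(V)=\cos\theta\sum_\ell\mathbb E\langle\xi_\ell,DF(V)\rangle-\sin\theta\,\mathbb E\langle Z,DF(V)\rangle.$$

Gaussian integration by parts, which is also valid for singular covariance matrices, gives

$$\mathbb E\langle Z,DF(V)\rangle=\cos\theta\,\langle\operatorname{Cov}Z,\mathbb ED^2F(V)\rangle.$$

For the $\ell$-th term of the sum, expand $DF$ around $V_\ell:=V-\xi_\ell\sin\theta$, which is independent of $\xi_\ell$. The term of order zero has mean zero, so

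$$\begin{aligned}\mathbb E\langle\xi_\ell,DF(V)\rangle&=\sin\theta\,\langle\operatorname{Cov}\xi_\ell,\mathbb ED^2F(V_\ell)\rangle+O(\beta^3b_\ell^3)\\&=\sin\theta\,\langle\operatorname{Cov}\xi_\ell,\mathbb ED^2F(V)\rangle+O(\beta^3b_\ell^3).\end{aligned}$$

Each of the two steps introduces an error of at most $b_\ell^3\sup|D^3F|_1$, because $\|\xi_\ell\|_\infty\le b_\ell$ and $\|\operatorname{Cov}\xi_\ell\|_\infty\le b_\ell^2$. Summing over $\ell$, we obtain

$$\frac d{d\theta}\mathbb EF(V)=\sin\theta\cos\theta\,\langle\operatorname{Cov}S-\operatorname{Cov}Z,\mathbb ED^2F(V)\rangle+O\Big(\beta^3\sum_\ell b_\ell^3\Big).$$

The first term is at most $C\beta^2\|\operatorname{Cov}S-\operatorname{Cov}Z\|_\infty$ in absolute value. Integration over $[0,\pi/2]$ gives (A.7). □
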